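\documentclass{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\wto}{\rightharpoonup}

\title{Self-fictitious-play for Ergodic Mean-field Games with Monotone Local Couplings: a Sharp Threshold and a Renormalized Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-fictitious play (SFP), introduced by Bai, Lauri\`ere, Ren and Wang for smooth nonlocal couplings, one player learns an ergodic mean-field game by responding optimally to her own occupation measure. We treat local couplings $g(x,m(x))$ on the torus $\T$, for which this measure is mollified at a scale $\eps\to0$. Let $g$ be bounded, continuous and nondecreasing in the density, and let the Hamiltonian be $C^2$ and strictly concave with quadratic growth. When the past is weighted uniformly, we prove that SFP converges almost surely whenever $\kappa(\eps)/t$ has a limit $\theta\in[0,\infty]$. Here $\kappa(\eps)$ is of order $1$, $\log(1/\eps)$ and $\eps^{2-d}$ for $d=1$, $d=2$ and $d\ge3$. For $\theta=0$ the limit is the Nash equilibrium, and for $\theta=\infty$ the interaction is lost. In between, the player learns the equilibrium of a different local game, whose coupling is an explicit compound Poisson average of $g$. The condition $\theta=0$ is necessary for every separated, analytic, nontrivial coupling with nonuniform equilibrium. For a constant update rate $\lambda$, we show that the sharp threshold over the class of couplings is $\lambda\kappa(\eps)\to0$.
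\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions~\cite{LL} and by Huang, Malham\'e and Caines~\cite{HMC}, describe equilibria in large populations of small agents. In their basic models of crowd aversion the interaction is \emph{local}: an agent pays for the density of the population at her own position. This paper asks whether such a game can be learned from the trajectory of one player, and how finely she may resolve the density while doing so.

\medskip
\noindent\textbf{Ergodic MFGs with a local coupling.}
A player controls $dX_t=\alpha_t\,dt+\sqrt2\,dW_t$ on $\T=\R^d/\mathbb Z^d$ and minimizes the long-run average of $c(X_t,\alpha_t)+g(X_t,m(X_t))$. With $H(x,p)=\inf_\alpha(\alpha\cdot p+c(x,\alpha))$, an equilibrium solves
\begin{equation}\label{eq-MFG}
\begin{cases}
\Delta u^*+H(x,\nabla u^*)+g(x,m^*(x))=\Lambda^*,\\
\Delta m^*-\nabla\cdot\bigl(m^*H_p(x,\nabla u^*)\bigr)=0,\qquad \int m^*=1.
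\end{cases}
\end{equation}
The game is monotone when $g$ is nondecreasing in its second argument.

\medskip
\noindent\textbf{Learning from one trajectory.}
Fictitious play for MFGs~\cite{CH} averages the laws of successive best responses; see~\cite{NS} for a class of local couplings. Bai, Lauri\`ere, Ren and Wang~\cite{BLRW} replaced these laws by the path of a single player. In their \emph{self-fictitious play} (SFP), she uses the optimal feedback against a belief $m_t$, which evolves by $dm_t=\lambda(\delta_{X_t}-m_t)\,dt$. For convex potentials that depend on finitely many smooth moments of $m$, they prove that the stationary error is $O(\sqrt\lambda)$. The results on self-interacting diffusions in~\cite{BLR,DRSW,Kou} also require an interaction that is continuous for the weak topology or for a Wasserstein distance.

A local coupling has no such continuity. For $d\ge2$ it cannot even be evaluated at an occupation measure, which is singular. The player must use $K_\eps*m_t$, where $K_\eps$ is a mollifier of radius $\eps$, and let $\eps\to0$. The constants in the smooth theory then blow up. The same difficulty arises in the $N$-player limit, where it was handled in~\cite{Car} by letting $\eps$ decay logarithmically in $N$.

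\medskip
\noindent\textbf{Our contribution: the threshold and the renormalized game.}
Let $\omega_d$ be the area of the unit sphere of $\R^d$, let $c_d=(d-2)\omega_d$, and set
\begin{equation}\label{eq-kappa}
\kappa(\eps)=1\quad(d=1),\qquad
\kappa(\eps)=\frac1{2\pi}\log\frac1\eps\quad(d=2),\qquad
\kappa(\eps)=\frac{\eps^{2-d}}{c_d}\quad(d\ge3).
\end{equation}
Assume that $g$ is bounded, continuous and monotone, and that $H$ is $C^2$ and strictly concave with quadratic growth. Take the classical weights $\lambda(t)=1/(1+t)$, and a radius $\eps(t)\to0$, updated at integer times, with $\kappa(\eps(t))/t\to\theta\in[0,\infty]$. Theorem~\ref{thm-main} states that the belief and the feedback converge almost surely to the solution of~\eqref{eq-MFG} with $g$ replaced by
\[
g_\theta(x,\rho)=\E\,g\Bigl(x,\ \theta\sum_{i=1}^{N}\xi_i\Bigr),\qquad N\sim\mathrm{Poisson}(\rho/\theta).
\]
The $\xi_i$ are independent, with an explicit law of mean one. The extreme cases are $g_0=g$ and $g_\infty=g(\cdot,0)$.

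To interpret the formula, note that for $d\ge2$ a ball of radius $\eps$ in a region of density $\rho$ receives about $t\rho/\kappa(\eps)$ well-separated visits before time $t$. If this number stays bounded, $K_\eps*m_t$ keeps fluctuations of order one at small scales. The nonlinearity $g$ turns them into a deterministic change of the game.

Thus the true equilibrium is learned for every $\eps(t)\to0$ if $d=1$, for $\eps(t)=e^{-o(t)}$ if $d=2$, and for $\eps(t)\gg t^{-1/(d-2)}$ if $d\ge3$. These conditions are necessary whenever $g=U(x)+\gamma(m)$, with $\gamma$ analytic and nonconstant, and $m^*$ is not uniform (Theorem~\ref{thm-sharp}). For the constant rate of~\cite{BLRW}, all games in our class are learned if and only if $\lambda\kappa(\eps)\to0$ (Theorem~\ref{thm-const}). With bounded controls and $\theta<\infty$ we also treat couplings of polynomial growth (Theorem~\ref{thm-poly}).

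We prove no rate of convergence. For a constant update rate and $0<\theta<\infty$, we identify the only possible deterministic limit, but prove convergence to it only under a contraction condition.

\medskip
\noindent\textbf{Method and related work in probability.}
The main step, Proposition~\ref{prop-local}, determines the small-scale statistics of the occupation measure of \emph{any} diffusion with noise $\sqrt2\,W$ and bounded adapted drift, in terms of its macroscopic density. It plays the role of the replacement lemma in hydrodynamic limits~\cite{KL}. We then identify an averaged equation in logarithmic time, as in~\cite{BLR}, and conclude with the Lasry--Lions divergence, as in~\cite{BLRW}.

The Poisson picture is known for processes without self-interaction. Random walk on a large torus looks locally like random interlacements~\cite{Win}, and for $d\ge3$ our compound Poisson variable is a smoothed occupation time of Brownian interlacements~\cite{Szn}. The closest precedent for $g_\theta$ is the formula of van den Berg, Bolthausen and den Hollander~\cite{BBH}, which expresses the volume of a Wiener sausage through the coarse-grained occupation density. The small variance of kernel estimators for stationary diffusions is also known~\cite{DR}. Here the drift depends on the whole past at scale $\eps$, so neither stationarity nor the Markov property of $X$ is available. We use It\^o's formula with a corrector modelled on the test functions of Cioranescu and Murat~\cite{CM}, together with Kac's formula for the scattering length~\cite{Kac}.

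\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec-pre} fixes the assumptions and defines the renormalized game. The results are stated in Section~\ref{sec-main}, illustrated in Section~\ref{sec-ex} and proved in Section~\ref{sec-proofs}. The estimates on the ergodic Hamilton--Jacobi--Bellman equation are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec-pre}

We identify a measure with its density when it has one, write $\langle\phi,m\rangle=\int\phi\,dm$, and fix $q=d+1$. The symbol $\wto$ denotes weak-$*$ convergence in $L^\infty(\T)$. The set $\cv_M=\{V:\|V\|_\infty\le M\}$ is compact and metrizable for this topology.

\subsection{Best responses}

We use two classical facts from linear elliptic theory; see \cite[Chapter~1]{BKRS} and \cite[Chapters~8 and~9]{GT}. Let $\beta,\beta'$ be Borel vector fields on $\T$ bounded by $B$. There is a constant $C_B$, depending only on $B$ and $d$, such that the following hold.
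\begin{enumerate}
\item[(L1)] Exactly one probability measure $\pi^\beta$ satisfies $\langle\Delta\phi+\beta\cdot\nabla\phi,\pi^\beta\rangle=0$ for all smooth $\phi$. It has a positive continuous density, with $\|\pi^\beta\|_\infty+\|\pi^\beta\|_{W^{1,q}}\le C_B$ and $\|\pi^\beta-\pi^{\beta'}\|_\infty\le C_B\|\beta-\beta'\|_\infty$.
\item[(L2)] For $V\in L^q$, the equation $\Delta u+\beta\cdot\nabla u+V=\Lambda$ has exactly one solution $(\Lambda,u)\in\R\times W^{2,q}$ with $\int u=0$. It satisfies $\Lambda=\langle V,\pi^\beta\rangle$ and $\|u\|_{W^{2,q}}\le C_B\|V\|_{L^q}$.
\end{enumerate}

\begin{assum}[Hamiltonian]\label{ass-H}
$H\in C^2(\T\times\R^d)$ is strictly concave in $p$, and there are $0<c_0\le C_0$ such that
\[
c_0|p|^2-C_0\le -H(x,p)\le C_0(1+|p|^2).
\]
\end{assum}

This holds if $c$ is $C^2$ and $c_{\alpha\alpha}$ lies between two positive multiples of the identity. In particular it holds for the costs considered in~\cite{BLRW}.

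\begin{lem}[Best response to a bounded cost]\label{lem-BR}
Let Assumption~\ref{ass-H} hold. For $V\in\cv_M$, the equation
\[
\Delta u+H(x,\nabla u)+V=\Lambda,\qquad\textstyle\int u=0,
\]
has a unique solution $(\Lambda_V,u_V)\in\R\times W^{2,q}$. Set $b_V=H_p(\cdot,\nabla u_V)$ and $\pi_V=\pi^{b_V}$.
\begin{enumerate}
\item[\textup{(i)}] There are constants $B$ and $C_\pi$, depending only on $H$, $M$ and $d$, such that $\|b_V\|_\infty\le B$ and $\|\pi_V-\pi_{V'}\|_\infty\le C_\pi\|V-V'\|_\infty$ on $\cv_M$.
\item[\textup{(ii)}] If $V_n\wto V$ in $\cv_M$, then $(\nabla u_{V_n},b_{V_n},\pi_{V_n})\to(\nabla u_V,b_V,\pi_V)$ uniformly.
\item[\textup{(iii)}] The Lasry--Lions divergence $D(V,V'):=\langle V-V',\pi_{V'}-\pi_V\rangle$ is nonnegative. It vanishes if and only if $V-V'$ is constant.
\end{enumerate}
\end{lem}

The proof is given in Appendix~\ref{app}.

\subsection{Monotone local games}

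\begin{assum}[Coupling]\label{ass-g}
The function $g:\T\times[0,\infty)\to\R$ is continuous, bounded by $M$, and nondecreasing in its second argument.
\end{assum}

An \emph{equilibrium} for $g$ is a probability density $m$ with $m=\pi_{g(\cdot,m)}$. One exists by the Schauder--Tychonoff theorem, applied to $V\mapsto g(\cdot,\pi_V)$ on $\cv_M$. If $m$ and $m'$ are equilibria, monotonicity gives $D(g(\cdot,m),g(\cdot,m'))\le0$, so $m=m'$. We denote the equilibrium by $m^*$ and set $u^*=u_{g(\cdot,m^*)}$.

\subsection{Self-fictitious play at resolution $\eps$}

Fix a smooth radial probability density $K$ supported in the unit ball. For $\eps\in(0,1/2)$, let $K_\eps=\eps^{-d}K(\cdot/\eps)$ and
\[
f_\eps(m)=K_\eps*\bigl[g(\cdot,K_\eps*m)\bigr].
\]
This is the linear derivative of the convex functional $m\mapsto\int\!\int_0^{K_\eps*m(x)}g(x,z)\,dz\,dx$. The mollified game is therefore potential and monotone. The outer convolution plays no other role, and all our results hold without it. The SFP dynamics is
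\begin{equation}\label{eq-SFP}
\begin{cases}
dX_t=H_p\bigl(X_t,\nabla u_t(X_t)\bigr)\,dt+\sqrt2\,dW_t,\qquad u_t=u_{V_t},\quad V_t=f_{\eps(t)}(m_t),\\
dm_t=\lambda(t)\,(\delta_{X_t}-m_t)\,dt,
\end{cases}
\end{equation}
with an arbitrary initial law for $(X_0,m_0)$. We consider two schedules.
\begin{itemize}
\item \textbf{Full memory:} $\lambda(t)=1/(1+t)$ and $\eps(t)=\eps_{\lfloor t\rfloor}$, for a deterministic sequence $\eps_n\to0$. Then $m_t=(m_0+\int_0^t\delta_{X_s}ds)/(1+t)$.
\item \textbf{Constant rate:} $\lambda$ and $\eps$ do not depend on $t$. This is the dynamics of~\cite{BLRW}.
\end{itemize}
In both cases the drift is a bounded progressively measurable functional of $m_0$ and $X$. By Girsanov's theorem, \eqref{eq-SFP} has a weak solution, which is unique in law.

\subsection{The renormalized game}

For $d=2$, let $\xi$ be exponential with mean one. For $d\ge3$, let $e$ be a unit vector and
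\[
\xi=c_d\int_0^\infty K(e+\sqrt2\,W_s)\,ds,
\]
with $W$ a Brownian motion in $\R^d$. Newton's theorem gives $\E\xi=1$, and $\xi$ has moments of all orders. For $a\ge0$ set
\begin{equation}\label{eq-psi}
\psi_0(a)=a,\qquad\psi_\theta(a)=\frac{1-\E e^{-a\theta\xi}}{\theta}\quad(0<\theta<\infty),\qquad\psi_\infty(a)=0.
\end{equation}
For $d=1$ only $\theta=0$ will occur. Each $\psi_\theta$ is $1$-Lipschitz, and $\psi_\theta(a)<a$ when $\theta>0$ and $a>0$.

Let $(S^\theta_\rho)_{\rho\ge0}$ be the subordinator with $\E e^{-aS^\theta_\rho}=e^{-\rho\psi_\theta(a)}$. Thus $S^0_\rho=\rho$ and $S^\infty_\rho=0$. For the other values of $\theta$, it is compound Poisson with rate $1/\theta$ and jumps distributed as $\theta\xi$.

\begin{defn}[Renormalization]\label{def-ren}
For a continuous function $h$ on $\T\times[0,\infty)$ of at most polynomial growth, set
\[
h_\theta(x,\rho)=\E\,h(x,S^\theta_\rho).
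\]
Define $\widetilde h_\theta$ in the same way, from the subordinator with exponent $\widetilde\psi_\theta(a)=\int_0^\infty\psi_\theta(ae^{-s})\,ds$.
\end{defn}

Subordinators are nondecreasing and continuous in probability, so $g_\theta$ and $\widetilde g_\theta$ satisfy Assumption~\ref{ass-g}. We denote their equilibria by $(u^\theta,m^\theta)$ and $(\widetilde u^\theta,\widetilde m^\theta)$. Note that $m^0=\widetilde m^0=m^*$, while $m^\infty=\widetilde m^\infty=\pi_{g(\cdot,0)}$ is the response of a player who meets nobody.

\section{Main results}\label{sec-main}

\subsection{Full memory}

\begin{thm}[The limit of SFP]\label{thm-main}
Let Assumptions~\ref{ass-H} and~\ref{ass-g} hold, and consider~\eqref{eq-SFP} with full memory. Suppose that $\kappa(\eps_n)/n\to\theta\in[0,\infty]$. Then, almost surely, as $t\to\infty$,
\[
\cw_1(m_t,m^\theta)+\|\nabla u_t-\nabla u^\theta\|_\infty\longrightarrow0,
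\]
and for every bounded continuous $h$,
\begin{equation}\label{eq-young-main}
\int_{\T}h\bigl(x,K_{\eps(t)}*m_t(x)\bigr)\,dx\longrightarrow\int_{\T}h_\theta\bigl(x,m^\theta(x)\bigr)\,dx.
\end{equation}
In particular, if $\theta=0$, then $K_{\eps(t)}*m_t\to m^*$ in $L^1(\T)$.
\end{thm}

The next result shows that the threshold is sharp game by game. It does not assume that $\kappa(\eps_n)/n$ has a limit.

\begin{thm}[Sharpness]\label{thm-sharp}
Let Assumptions~\ref{ass-H} and~\ref{ass-g} hold with $g(x,z)=U(x)+\gamma(z)$, where $\gamma$ is real analytic on $(0,\infty)$ and not constant. Suppose that $m^*$ is not uniform. If $d\ge2$, then $m^\theta\ne m^*$ for every $\theta\in(0,\infty]$. In every dimension, SFP with full memory satisfies
\[
\mathbb P\Bigl(\cw_1(m_t,m^*)+\|\nabla u_t-\nabla u^*\|_\infty\to0\Bigr)=
\begin{cases}1&\text{if }\kappa(\eps_n)/n\to0,\\0&\text{otherwise.}\end{cases}
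\]
\end{thm}

\subsection{Constant update rate}

\begin{thm}[Threshold for a constant rate]\label{thm-const}
Let Assumptions~\ref{ass-H} and~\ref{ass-g} hold. Let $(X^n,m^n)$ solve~\eqref{eq-SFP} with constant parameters $\lambda_n\to0$ and $\eps_n\to0$, and with arbitrary initial laws. Suppose that $\lambda_n\kappa(\eps_n)\to\theta\in[0,\infty]$.
\begin{enumerate}
\item[\textup{(i)}] If $\theta\in\{0,\infty\}$, then
\begin{equation}\label{eq-const}
\E\Bigl[\cw_1(m^n_{t_n},\widetilde m^\theta)+\|\nabla u^n_{t_n}-\nabla\widetilde u^\theta\|_\infty\Bigr]\longrightarrow0\qquad\text{whenever }\lambda_nt_n\to\infty.
\end{equation}
\item[\textup{(ii)}] If $0<\theta<\infty$, then \eqref{eq-const} holds provided that $g$ is $L$-Lipschitz in its second argument and
\begin{equation}\label{eq-contr}
C_\pi\int_0^\infty\min\{2M/\theta,\,Le^{-s}\}\,ds<1.
\end{equation}
\item[\textup{(iii)}] For every $\theta$, if $\lim_n\limsup_{t\to\infty}\E\,\cw_1(m^n_t,\bar m)=0$ for a deterministic $\bar m$, then $\bar m=\widetilde m^\theta$.
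\item[\textup{(iv)}] If $\theta>0$, $g(x,z)=U(x)+1-e^{-z}$ and $m^*$ is not uniform, then $\widetilde m^\theta\neq m^*$. Such couplings exist for every $H$.
\end{enumerate}
Hence the long-run error with respect to $m^*$ vanishes for all couplings satisfying Assumption~\ref{ass-g} if and only if $\theta=0$.
\end{thm}

The theorem applies in particular to stationary solutions. Condition~\eqref{eq-contr} holds for all $\theta$ if $C_\pi L<1$, and for any given $L$ if $\theta$ is large.

\subsection{Unbounded couplings}

\begin{rem}[Truncation]\label{rem-trunc}
Let $g$ be continuous and monotone on $\T\times(0,\infty)$, for instance $U(x)+z^k$ or $U(x)+\log z$. Suppose that it has an equilibrium with $R^{-1}\le m^*\le R$. The coupling $g(x,(z\vee R^{-1})\wedge R)$ satisfies Assumption~\ref{ass-g} and has the same equilibrium. For $\theta=0$, SFP run with this truncation therefore solves the original game.
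\end{rem}

If the controls are bounded, no truncation is needed. An example is $H=-\sqrt{1+|p|^2}$.

\begin{thm}[Bounded controls]\label{thm-poly}
Let $H$ be $C^2$ and strictly concave in $p$, with $|H_p|\le B$. Consider full memory, with $\kappa(\eps_n)/n\to\theta<\infty$, and let $m_0$ have a bounded density. Let $g$ be continuous on $\T\times[0,\infty)$ with at most polynomial growth. Suppose that $g_\theta$ is nondecreasing in its second argument, which is true if $g$ is. Then $g_\theta$ has a unique equilibrium $(u^\theta,m^\theta)$, and the conclusions of Theorem~\ref{thm-main} hold.
\end{thm}

\section{Examples}\label{sec-ex}

\subsection{The planar case}

For $d=2$ the renormalization does not depend on $K$:
\[
\psi_\theta(a)=\frac{a}{1+\theta a},\qquad\widetilde\psi_\theta(a)=\frac{\log(1+\theta a)}{\theta}.
\]
The first formula says that $S^\theta_\rho$ has the law at time $\theta$ of Feller's branching diffusion started from $\rho$. The game learned with $\eps_n=e^{-2\pi\theta n}$ is therefore obtained by solving
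\[
\partial_\theta g_\theta=\rho\,\partial^2_{\rho\rho}g_\theta,\qquad g_0=g.
\]
The second formula says that $\widetilde g_\theta(x,\rho)$ is the average of $g(x,\cdot)$ under the Gamma law with shape $\rho/\theta$ and scale $\theta$.

\subsection{Saturating congestion}

Take $H=-\frac12|p|^2$ and $g(x,z)=U(x)+1-e^{-az}$, with $a>0$ and $U$ continuous and nonconstant. Then $m^*$ is not uniform, so Theorem~\ref{thm-sharp} applies. Here
\[
g_\theta(x,\rho)=U(x)+1-e^{-\psi_\theta(a)\rho}.
\]
The player solves a game of the same family, with the sensitivity $a$ to crowding lowered to $\psi_\theta(a)$. Both her belief and her feedback converge, so the stabilization of the algorithm does not reveal the error.

\subsection{Polynomial couplings and counterterms}

In the setting of Theorem~\ref{thm-poly}, let $d\ge2$ and $g(x,z)=U(x)+z^2$. Then
\[
g_\theta(x,\rho)=U(x)+\rho^2+\theta\,\E[\xi^2]\,\rho.
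\]
A player who runs SFP with $U(x)+z^2-\theta\,\E[\xi^2]\,z$ instead learns the true equilibrium, even at the critical resolution. Every monotone polynomial coupling has such a correction, because $h\mapsto h_\theta$ is triangular with unit diagonal on polynomials in $z$. Affine couplings are unchanged for all finite $\theta$. We do not determine their behavior for $\theta=\infty$.

\section{Proofs}\label{sec-proofs}

\subsection{The corrector}

Fix a smooth nonincreasing function $\chi$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $r\in(0,1/2)$,
\[
J_r(x)=-\frac{\chi'(|x|/r)}{r\,\omega_d|x|^{d-1}}
\]
is a smooth even probability density supported in $\{r/2\le|x|\le r\}$. The following lemma trades absorption at the microscopic scale $\eps$ for absorption at the fixed scale $r$.

\begin{lem}[Corrector]\label{lem-corr}
Fix $a\ge0$ and $r\in(0,1/2)$. For $T\ge1$ and $\eps<r/2$, there are $\mu\in[0,a]$ and a smooth function $v:\T\to(0,1]$ such that
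\begin{gather}
T\Delta v=aK_\eps v-\mu J_r,\label{eq-corr}\\
\|\nabla v\|_{L^1}\le\frac{ar}T,\qquad\|1-v\|_{L^1}+\|J_r(1-v)\|_\infty\le\frac{C(a,r,d)}T.\label{eq-corr-est}
\end{gather}
If $T\to\infty$, $\eps\to0$ and $\kappa(\eps)/T\to\theta\in[0,\infty]$, then $\mu\to\psi_\theta(a)$.
\end{lem}

\begin{proof}
\emph{Step 1: construction.}
Let $\varphi$ be the smooth positive radial solution of $T\Delta\varphi=aK_\eps\varphi$ on $\R^d$ with $\varphi(r)=1$. Set $\mu=a\int K_\eps\varphi$. By the divergence theorem,
\begin{equation}\label{eq-flux}
0\le\varphi'(s)\le\frac{\mu}{T\omega_ds^{d-1}},\qquad\text{with equality on the right for }s\ge\eps.
\end{equation}
In particular $\varphi\le1$ on the ball of radius $r$, and $\mu\le a$. Let $v$ be the radial function with $v(0)=\varphi(0)$ and $v'(s)=\chi(s/r)\varphi'(s)$. It equals $\varphi$ for $s\le r/2$ and is constant for $s\ge r$, so it defines a function on $\T$. The identity $\Delta v=\chi\Delta\varphi+r^{-1}\chi'\varphi'$ is~\eqref{eq-corr}. The bounds~\eqref{eq-corr-est} follow from~\eqref{eq-flux} and from
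\[
0\le1-v(s)\le\frac aT\int_{s\wedge(r/2)}^r\frac{d\sigma}{\omega_d\sigma^{d-1}}.
\]

\medskip
\noindent\emph{Step 2: the limit of $\mu$.}
For $\eta\ge0$, let $\Phi_\eta$ solve $\Delta\Phi_\eta=\eta K\Phi_\eta$ in the unit ball with boundary value $1$. The function $A(\eta)=\int K\Phi_\eta$ is continuous, and $A(0)=1$. Take
\[
\eta=\frac{a\eps^{2-d}}T,\qquad\theta_T=\frac1T\int_\eps^r\frac{d\sigma}{\omega_d\sigma^{d-1}}\longrightarrow\theta.
\]
Scaling gives $\mu=aA(\eta)\varphi(\eps)$, and~\eqref{eq-flux} gives $\varphi(\eps)=1-\mu\theta_T$. Hence
\begin{equation}\label{eq-mu}
\mu=\frac{aA(\eta)}{1+aA(\eta)\theta_T}.
\end{equation}
If $\theta=\infty$, then $\mu\le1/\theta_T\to0$. If $\theta=0$, or if $d=2$ and $\theta<\infty$, then $\eta\to0$ and $\mu\to a/(1+a\theta)=\psi_\theta(a)$.

It remains to consider $d\ge3$ and $0<\theta<\infty$, where $\eta\to\eta_0:=ac_d\theta$. The function
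\[
P(y)=\E\exp\Bigl(-\eta_0\int_0^\infty K(y+\sqrt2\,W_s)\,ds\Bigr)
\]
is radial, solves $\Delta P=\eta_0KP$, and tends to $1$ at infinity. Its value on the unit sphere is $p_0=\E e^{-a\theta\xi}$. Therefore $P=p_0\Phi_{\eta_0}$ inside the unit ball, and $P=1-(1-p_0)|y|^{2-d}$ outside. Equating the two fluxes gives $\eta_0p_0A(\eta_0)=c_d(1-p_0)$, that is, $a\theta A(\eta_0)=(1-p_0)/p_0$. By~\eqref{eq-mu}, $\mu\to(1-p_0)/\theta=\psi_\theta(a)$.
\end{proof}

\subsection{The local law of the occupation measure}

\begin{prop}[Local law]\label{prop-local}
Let $I=[s_-,s_+]$, $T_n\ge n$, $\eps_n\to0$ and $\kappa(\eps_n)/T_n\to\theta\in[0,\infty]$. On one probability space, let $X^n$ be $\T$-valued processes on the time intervals $T_nI$ with
\[
dX^n_t=\beta^n_t\,dt+\sqrt2\,dW^n_t,\qquad|\beta^n_t|\le B,
\]
where $\beta^n$ is progressively measurable. For nonnegative $w\in L^1(I)$, set
\[
\ell^n(ds,dx)=ds\,\delta_{X^n_{T_ns}}(dx),\qquad Z^n_w(x)=\int_Iw(s)\,K_{\eps_n}(X^n_{T_ns}-x)\,ds.
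\]
Outside a single null set, the following hold.
\begin{enumerate}
\item[\textup{(i)}] For all smooth $\phi$ and all $s<s'$ in $I$,
\[
\int_s^{s'}\bigl(\Delta\phi+\beta^n_{T_n\sigma}\cdot\nabla\phi\bigr)(X^n_{T_n\sigma})\,d\sigma\longrightarrow0.
\]
\item[\textup{(ii)}] Every weak limit point of $(\ell^n)$ has the form $\nu_s(x)\,ds\,dx$, with $0\le\nu\le C_B$.
\item[\textup{(iii)}] Along any subsequence on which $\ell^n\to\nu$, and for all nonnegative $w\in L^1(I)$,
\[
e^{-Z^n_w}\wto\exp\Bigl(-\int_I\psi_\theta(w(s))\,\nu_s\,ds\Bigr).
\]
\end{enumerate}
\end{prop}

\begin{proof}
A sequence of stochastic integrals with quadratic variations bounded by $C/T_n$ has fourth moments $O(n^{-2})$, so it tends to $0$ almost surely. We apply this to countably many sequences, and the null set is the union of the exceptional sets.

\medskip
\noindent\emph{Step 1: proof of \textup{(i)} and \textup{(ii)}.}
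By It\^o's formula, the integral in (i) is such a stochastic integral plus $O(1/T_n)$. This proves (i) for countable dense sets of $\phi$, $s$ and $s'$, and hence for all of them.

Let $\ell$ be a limit point, and let $\bar\ell=\ell([s,s']\times\cdot)/(s'-s)$. The vector measures
\[
\frac1{s'-s}\int_s^{s'}\beta^n_{T_n\sigma}\,\delta_{X^n_{T_n\sigma}}\,d\sigma
\]
converge along a further subsequence. Their limit is $\beta\bar\ell$ for a Borel field with $|\beta|\le B$. By (i) and (L1), $\bar\ell=\pi^\beta\le C_B$. Since $s<s'$ are arbitrary, (ii) follows.

\medskip
\noindent\emph{Step 2: an approximate martingale.}
Let $w$ be a nonnegative step function with rational values and rational break points in the interior of $I$, and let $\bar a=\max w$. Fix a rational $r\in(0,1/2)$, and $\phi$ in a countable dense subset of $C(\T)$. We drop the index $n$. Constants $C_r$ may depend on $w,r,\phi,I$ but not on $n$.

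For $t\in TI$, let $a_t=w(t/T)$, and let $(\mu_t,v_t)$ be given by Lemma~\ref{lem-corr} with $a=a_t$. These are piecewise constant in $t$. Define
\begin{align*}
E_t(x)&=\exp\Bigl(\frac1T\int_{Ts_-}^t(\mu_\tau J_r-a_\tau K_\eps)(X_\tau-x)\,d\tau\Bigr),\\
Y_t&=\int_{\T}\phi(x)\,E_t(x)\,v_t(X_t-x)\,dx.
\end{align*}
We have the pathwise bound
\[
0\le E_t(x)\le Q_n:=\sup_{y}\ \exp\Bigl(\bar a\int_IJ_r(X_{Ts}-y)\,ds\Bigr)\le C_r.
\]
By~\eqref{eq-corr}, $\Delta v+T^{-1}(\mu J_r-aK_\eps)v=T^{-1}\mu J_r(v-1)$. Between break points, It\^o's formula therefore gives
\begin{align*}
dY_t={}&\frac{\mu_t}T\Bigl(\int\phi(x) E_t(x)\,[J_r(v_t-1)](X_t-x)\,dx\Bigr)dt\\
&+\Bigl(\int\phi(x) E_t(x)\,\nabla v_t(X_t-x)\,dx\Bigr)\cdot\bigl(\beta_t\,dt+\sqrt2\,dW_t\bigr).
\end{align*}
We estimate each term by~\eqref{eq-corr-est}. The first contributes at most $C_r/T$ over the whole interval $TI$. The vector in the second is bounded by $\|\phi\|_\infty Q_n\bar ar/T$. So the stochastic integral has quadratic variation at most $C_r/T$, and tends to $0$. Replacing $v_t$ by $1$ changes $Y_t$ by at most $C_r/T$, which controls the two endpoints and the jumps of $Y$ at the break points. Since $E_{Ts_-}=1$, we obtain
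\begin{equation}\label{eq-key}
\Bigl|\int_{\T}\phi\,(E_{Ts_+}-1)\,dx\Bigr|\le B\,\bar a\,|I|\,\|\phi\|_\infty\,Q_n\,r+o(1)\qquad(n\to\infty).
\end{equation}

\medskip
\noindent\emph{Step 3: proof of \textup{(iii)}.}
Suppose that $\ell^n\to\nu$ along a subsequence. For every interval $I'\subset I$, equicontinuity gives $\int_{I'}J_r(X_{Ts}-\cdot)\,ds\to J_r*\int_{I'}\nu_s\,ds$ uniformly. This has two consequences. First, by (ii), $\limsup Q_n\le\exp(\bar a|I|C_B)$, which does not depend on $r$. Second, by Lemma~\ref{lem-corr},
\[
E_{Ts_+}=e^{-Z^n_w}\exp\bigl(J_r*\Psi+o(1)\bigr)\quad\text{uniformly},\qquad\Psi:=\int_I\psi_\theta(w(s))\,\nu_s\,ds.
\]
Let $\zeta$ be a weak-$*$ limit point of $e^{-Z^n_w}$. By~\eqref{eq-key},
\[
\Bigl|\int_{\T}\phi\,(\zeta e^{J_r*\Psi}-1)\,dx\Bigr|\le Cr,
\]
with $C$ independent of $r$. As $r\to0$, $J_r*\Psi$ stays bounded and tends to $\Psi$ in $L^1$. Hence $\zeta=e^{-\Psi}$, which proves (iii) for our step functions. The general case follows by density, since $\|Z^n_w-Z^n_{w'}\|_{L^1(\T)}\le\|w-w'\|_{L^1(I)}$ and $\psi_\theta$ is $1$-Lipschitz.
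\end{proof}

\begin{lem}[From exponentials to general functions]\label{lem-young}
Let $Z^n\ge0$ be bounded in $L^1(\T)$. Let $(\mathsf p_x)$ be a measurable family of probability measures on $[0,\infty)$ such that $e^{-aZ^n}\wto\int e^{-az}\,\mathsf p_\cdot(dz)$ for all $a\ge0$. Then, for every bounded continuous $h$ and every $\eps_n\to0$, both $h(\cdot,Z^n)$ and $K_{\eps_n}*[h(\cdot,Z^n)]$ converge weakly-$*$ to $\int h(\cdot,z)\,\mathsf p_\cdot(dz)$.
\end{lem}

\begin{proof}
The probability measures $dx\,\delta_{Z^n(x)}(dz)$ are tight. The test functions $\phi(x)e^{-az}$ identify every limit point as $dx\,\mathsf p_x(dz)$. This gives the first convergence. The second follows because $K_{\eps_n}*\phi\to\phi$ in $L^1$ for every $\phi\in L^1$.
\end{proof}

\subsection{Rigidity of the averaged equation}

\begin{lem}\label{lem-rigid}
Let $h$ satisfy Assumption~\ref{ass-g}, and let $\bar m$ be its equilibrium. Let $\nu\ge0$ be bounded and measurable on $(-\infty,0]\times\T$, and set $\rho_s=\int_{-\infty}^se^{\sigma-s}\nu_\sigma\,d\sigma$. If $\nu_s=\pi_{h(\cdot,\rho_s)}$ for almost every $s$, then $\rho_s=\bar m$ for all $s\le0$.
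\end{lem}

\begin{proof}
Write $V_s=h(\cdot,\rho_s)$ and $\bar V=h(\cdot,\bar m)$, and let
\[
\mathcal L(s)=\int_{\T}\int_{\bar m(x)}^{\rho_s(x)}\bigl(h(x,z)-\bar V(x)\bigr)\,dz\,dx.
\]
This function is bounded and Lipschitz. By monotonicity, $0\le\mathcal L(s)\le\langle V_s-\bar V,\rho_s-\bar m\rangle$. Since $\partial_s\rho_s=(\pi_{V_s}-\pi_{\bar V})-(\rho_s-\bar m)$, for almost every $s$ we have
\[
\mathcal L'(s)=-D(V_s,\bar V)-\langle V_s-\bar V,\rho_s-\bar m\rangle\le-D(V_s,\bar V)-\mathcal L(s).
\]
Multiplying by $e^s$ and integrating gives $\mathcal L(0)+\int_{-\infty}^0e^sD(V_s,\bar V)\,ds\le0$. By Lemma~\ref{lem-BR}(iii), $V_s-\bar V$ is constant for almost every $s$. Hence $\nu_s=\bar m$ for almost every $s$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm-main} and~\ref{thm-sharp}}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Since $V_t\in\cv_M$, the drift of $X$ is bounded by $B$. Apply Proposition~\ref{prop-local} with $X^n=X$, $T_n=n$ and $I=[0,1]$, and fix an outcome outside its null set. The rest of the proof is deterministic.

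\medskip
\noindent\emph{Step 1: the perceived cost.}
We claim that if $t_k\to\infty$ and $m_{t_k}\to\rho$ weakly, then $\rho\le C_B$ and, for all bounded continuous $h$,
\begin{equation}\label{eq-replace}
h\bigl(\cdot,K_{\eps(t_k)}*m_{t_k}\bigr)\wto h_\theta(\cdot,\rho),\qquad V_{t_k}\wto g_\theta(\cdot,\rho).
\end{equation}
Let $n_k=\lfloor t_k\rfloor$. By compactness, it suffices to argue along subsequences on which $\ell^{n_k}$ converges to some $\nu$. The measures $m_{t_k}$ and $n_k^{-1}\int_0^{n_k}\delta_{X_s}ds$ differ by $O(1/n_k)$ in total variation. Hence $\rho=\int_0^1\nu_s\,ds\le C_B$, and their convolutions with $K_{\eps_{n_k}}$ differ by $O(1/n_k)$ in $L^1$. Proposition~\ref{prop-local}(iii) with $w\equiv a$ now gives
\[
\exp\bigl(-aK_{\eps(t_k)}*m_{t_k}\bigr)\wto e^{-\psi_\theta(a)\rho}.
\]
The limit is the Laplace transform of $S^\theta_{\rho(x)}$, so Lemma~\ref{lem-young} proves the claim.

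\medskip
\noindent\emph{Step 2: averaging.}
Take any subsequence of the integers along which $\ell^n\to\nu$. For $s\in(0,1]$, we have $m_{ns}\to\rho_s:=s^{-1}\int_0^s\nu_\sigma\,d\sigma$. Set $\bar V_s=g_\theta(\cdot,\rho_s)$. By Step~1 and Lemma~\ref{lem-BR}(ii), $b_{V_{ns}}\to b_{\bar V_s}$ uniformly on $\T$ for each $s$. The map $s\mapsto\bar V_s$ is continuous, so $b_{\bar V_s}(x)$ is jointly continuous. Dominated convergence and the weak convergence of $\ell^n$ let us pass to the limit in Proposition~\ref{prop-local}(i):
\[
\int_s^{s'}\bigl\langle\Delta\phi+b_{\bar V_\sigma}\cdot\nabla\phi,\nu_\sigma\bigr\rangle\,d\sigma=0,\qquad0<s<s'\le1.
\]
Using countably many $\phi$ and (L1), we get $\nu_s=\pi_{\bar V_s}$ for almost every $s$.

\medskip
\noindent\emph{Step 3: conclusion.}
For $\tau\le0$ we have $\rho_{e^\tau}=\int_{-\infty}^\tau e^{\sigma-\tau}\nu_{e^\sigma}\,d\sigma$. Lemma~\ref{lem-rigid} with $h=g_\theta$ gives $\rho_1=m^\theta$. So $m^\theta$ is the only limit point of $(m_n)$, and $m_t\to m^\theta$. Now~\eqref{eq-replace} gives~\eqref{eq-young-main} and $V_t\wto g_\theta(\cdot,m^\theta)$. Lemma~\ref{lem-BR}(ii) gives the convergence of $\nabla u_t$.

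If $\theta=0$, take $h(x,z)=(m^*(x)-z)_+$ in~\eqref{eq-young-main}. Since $m^*$ and $K_{\eps(t)}*m_t$ have the same mass, we obtain convergence in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
Suppose that $m^\theta=m^*$ for some $\theta>0$. By Lemma~\ref{lem-BR}(iii), $\gamma_\theta-\gamma$ is constant on the range of $m^*$, which is a nondegenerate interval in $(0,\infty)$. The function $\gamma_\theta$ is constant if $\theta=\infty$. Otherwise it is entire, since
\[
\gamma_\theta(\rho)=e^{-\rho/\theta}\sum_{j\ge0}\frac{(\rho/\theta)^j}{j!}\,\E\,\gamma\bigl(\theta(\xi_1+\dots+\xi_j)\bigr).
\]
So $\gamma_\theta-\gamma$ is constant on $(0,\infty)$. Letting $\rho\to0$ shows that $\gamma_\theta=\gamma$.

Fix $\rho\ge0$, and let $(R_k)$ be the Markov chain started at $\rho$ that jumps from $z$ to a copy of $S^\theta_z$. Then
\[
\gamma(\rho)=\E\,\gamma(R_k),\qquad\E e^{-R_k}=\exp\bigl(-\rho\,\psi_\theta^{\circ k}(1)\bigr).
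\]
Since $\psi_\theta$ is continuous and $\psi_\theta(a)<a$ for $a>0$, the iterates $\psi_\theta^{\circ k}(1)$ decrease to $0$. Thus $R_k\to0$ in probability, and $\gamma(\rho)=\gamma(0)$. This contradicts the assumption that $\gamma$ is not constant.

If $\kappa(\eps_n)/n\to0$, the event in the statement has probability one by Theorem~\ref{thm-main}. Otherwise $d\ge2$, and $\kappa(\eps_{n_k})/n_k\to\theta\in(0,\infty]$ along a deterministic subsequence. Apply Proposition~\ref{prop-local} with $T_k=n_k$. As in Step~1 above, almost surely on the event we have $V_{n_k}\wto g_\theta(\cdot,m^*)$. Hence $\nabla u_{g_\theta(\cdot,m^*)}=\nabla u^*$ there. If the event had positive probability, $m^*$ would be an equilibrium for $g_\theta$, which we have just excluded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-const}}

\begin{proof}
\emph{Step 1: the limiting equation.}
Let $T_n=1/\lambda_n$ and $t_n/T_n\to\infty$. Realize all the processes on one probability space, and shift time so that $t_n$ becomes $0$. It is enough to show that every subsequence has a further subsequence along which~\eqref{eq-const} holds, so we may assume that $T_n\ge n$. Apply Proposition~\ref{prop-local} on each interval $[-j,0]$, $j\in\mathbb N$, and fix an outcome outside the null sets.

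Consider a subsequence along which $\ell^n\to\nu$ on all these intervals. For $-j\le s\le0$,
\[
m^n_{T_ns}=e^{-(s+j)}m^n_{-T_nj}+\int_{-j}^se^{\sigma-s}\,\delta_{X^n_{T_n\sigma}}\,d\sigma.
\]
The first term has mass $e^{-(s+j)}$. Letting $n\to\infty$ and then $j\to\infty$, we get $m^n_{T_ns}\to\rho_s:=\int_{-\infty}^se^{\sigma-s}\nu_\sigma\,d\sigma$, and
\[
\exp\bigl(-aK_{\eps_n}*m^n_{T_ns}\bigr)\wto\exp\Bigl(-\int_{-\infty}^s\psi_\theta(ae^{\sigma-s})\,\nu_\sigma\,d\sigma\Bigr).
\]
The limit is the Laplace transform of a random variable $Z_s(x)$. It equals $\rho_s(x)$ if $\theta=0$, and $0$ if $\theta=\infty$. Otherwise,
\[
Z_s(x)=\theta\sum_i\xi_i\,e^{\sigma_i-s},
\]
where $(\sigma_i)$ is a Poisson process on $(-\infty,s]$ with intensity $\nu_\sigma(x)/\theta$. By Lemma~\ref{lem-young},
\[
V^n_{T_ns}\wto\bar V_s,\qquad\bar V_s(x):=\E\,g(x,Z_s(x)).
\]
The Laplace transform is continuous in $s$, so $s\mapsto\bar V_s$ is continuous in $\cv_M$. The argument of Step~2 in the proof of Theorem~\ref{thm-main} gives
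\begin{equation}\label{eq-limit}
\nu_s=\pi_{\bar V_s}\qquad\text{for almost every }s\le0.
\end{equation}
Note that if $\nu_s=\bar m$ for almost every $s$, then $\bar V_s=\widetilde g_\theta(\cdot,\bar m)$.

\medskip
\noindent\emph{Step 2: proof of \textup{(i)} and \textup{(ii)}.}
It suffices to show that $\nu\equiv\widetilde m^\theta$. Indeed, then $m^n_0\to\widetilde m^\theta$ and $V^n_0\wto\widetilde g_\theta(\cdot,\widetilde m^\theta)$ almost surely, and~\eqref{eq-const} follows from Lemma~\ref{lem-BR}(ii) and bounded convergence.

If $\theta\in\{0,\infty\}$, then $\bar V_s=g_\theta(\cdot,\rho_s)$, and Lemma~\ref{lem-rigid} applies.

If $0<\theta<\infty$, let $\Delta_\nu$ be the essential supremum of $|\nu_s(x)-\widetilde m^\theta(x)|$ over $s$ and $x$. Couple the marked Poisson processes with intensities $\nu_\sigma(x)/\theta$ and $\widetilde m^\theta(x)/\theta$ so that their symmetric difference has intensity at most $\Delta_\nu/\theta$. Adding or removing a point at $\sigma$ changes the value of $g$ by at most $\min\{2M,L\theta\xi e^{\sigma-s}\}$. By Jensen's inequality,
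\[
\|\bar V_s-\widetilde g_\theta(\cdot,\widetilde m^\theta)\|_\infty\le\Delta_\nu\int_0^\infty\min\{2M/\theta,Le^{-\sigma}\}\,d\sigma.
\]
Together with~\eqref{eq-limit}, Lemma~\ref{lem-BR}(i) and~\eqref{eq-contr}, this forces $\Delta_\nu=0$.

\medskip
\noindent\emph{Step 3: proof of \textup{(iii)} and \textup{(iv)}.}
Under the hypothesis of (iii), choose $t_n$ such that $\lambda_nt_n\to\infty$ and, before the time shift, $\sup_{t\ge t_n/2}\E\,\cw_1(m^n_t,\bar m)\to0$. Along a subsequence, almost surely, the shifted beliefs satisfy $m^n_{T_ns}\to\bar m$ for all rational $s\le0$. Thus $\rho_s\equiv\bar m$ and $\nu_s=\rho_s+\partial_s\rho_s=\bar m$. By~\eqref{eq-limit}, $\bar m$ is the equilibrium for $\widetilde g_\theta$.

In (iv), $\widetilde g_\theta-g=e^{-\rho}-e^{-\rho\widetilde\psi_\theta(1)}$ with $0\le\widetilde\psi_\theta(1)<1$. This function of $\rho$ is constant on no interval, so $\widetilde m^\theta\ne m^*$ by Lemma~\ref{lem-BR}(iii). By the same lemma, there is a continuous $V$ for which $\pi_V$ is not uniform. The choice $U=V-1+e^{-\pi_V}$ then gives $m^*=\pi_V$.
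\end{proof}

\subsection{Proof of Theorem~\ref{thm-poly}}

\begin{proof}
The drift is now bounded by $B$ whatever the cost, so Proposition~\ref{prop-local} applies.

\medskip
\noindent\emph{Step 1: moments of the mollified belief.}
We show that for every integer $k\ge1$,
\begin{equation}\label{eq-moments}
\sup_{t\ge0}\|K_{\eps(t)}*m_t\|_{L^k}<\infty\qquad\text{almost surely}.
\end{equation}
Fix $n$, and put $T=n+1$, $\eps=\eps_n$ and $Z_t(x)=T^{-1}\int_0^tK_\eps(X_s-x)\,ds$. For $t\in[n,n+1)$ we have $K_\eps*m_t\le\|m_0\|_\infty+Z_T$.

Let $\Gamma_0$ be the radial function that vanishes for $s\ge1/4$ and satisfies $\Gamma_0'(s)=-\chi(4s)e^{Bs}/(\omega_ds^{d-1})$. A direct computation gives $\Delta\Gamma_0+B|\nabla\Gamma_0|\le C-\delta_0$. Since $\theta<\infty$, the function $\Gamma=K_\eps*\Gamma_0$ satisfies, uniformly in $n$,
\[
\Delta\Gamma+B|\nabla\Gamma|\le C-K_\eps,\qquad0\le\Gamma\le C\kappa(\eps)\le CT,\qquad\|\nabla\Gamma\|_{L^{q/(q-1)}}\le C.
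\]
Apply It\^o's formula to $Z_t(x)^k+kT^{-1}Z_t(x)^{k-1}\Gamma(X_t-x)$. The terms $kT^{-1}Z_t^{k-1}K_\eps$ cancel, and $Z_t$ is nondecreasing in $t$. Hence
\[
Z_T(x)^k\le C_k\bigl(1+Z_T(x)^{k-1}\bigr)+\frac{k\sqrt2}T\int_0^TZ_t(x)^{k-1}\,\nabla\Gamma(X_t-x)\cdot dW_t.
\]
Taking expectations, we find by induction that $\sup_{n,x}\E Z_T(x)^k<\infty$ for all $k$. Next, integrate the inequality in $x$. By H\"older's inequality, the resulting stochastic integral has quadratic variation at most $C_kT^{-1}\|Z_T^{k-1}\|_{L^q}^2$. Its fourth moment is therefore $O(n^{-2})$, and it tends to $0$ almost surely. A second induction on $k$ proves~\eqref{eq-moments}.

\medskip
\noindent\emph{Step 2: conclusion.}
By the last paragraph of Appendix~\ref{app}, existence, uniqueness and parts (ii) and (iii) of Lemma~\ref{lem-BR} hold on balls of $L^q$ with the weak topology. All best responses and all limit densities are bounded by $C_B$. So only the values of $g_\theta$ on $\T\times[0,C_B]$ matter, and there it agrees with a coupling satisfying Assumption~\ref{ass-g}. This gives existence and uniqueness of $m^\theta$, as well as Lemma~\ref{lem-rigid}.

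By~\eqref{eq-moments}, the functions $g(\cdot,K_{\eps(t)}*m_t)$ and $V_t$ are almost surely bounded in $L^q$. By uniform integrability, the first convergence in~\eqref{eq-replace} extends to $h=g$, weakly in $L^q$. Thus $V_{t_k}\to g_\theta(\cdot,\rho)$ weakly in $L^q$. Steps~2 and~3 of the proof of Theorem~\ref{thm-main} now apply with this topology.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem-BR}}\label{app}

\begin{proof}
Constants depend only on $c_0$, $C_0$, $M$ and $d$ in Steps~1 and~2. Let $(\Lambda,u)\in\R\times W^{2,q}$ be a solution.

\medskip
\noindent\emph{Step 1: oscillation.}
Write $H(x,\nabla u)=H(x,0)+\beta\cdot\nabla u$ with $\beta$ bounded. By (L2), $\Lambda=\langle H(\cdot,0)+V,\pi^\beta\rangle$, so $|\Lambda|\le C$. Hence
\[
c_0|\nabla u|^2-C\le\Delta u\le C_0|\nabla u|^2+C.
\]
Normalize temporarily by $\min u=0$, and set $\varphi=e^{-c_0u}$ and $\Phi=e^{-C_0u}\le\varphi$. Then $\Delta\varphi\le C\varphi$ and $\Delta\Phi\ge-C\Phi$. It follows that $e^{\Delta}\varphi\le e^C\varphi$ and $\Phi\le e^Ce^{\Delta}\Phi$. The heat kernel of $\T$ at time one is bounded above and below, so
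\[
1=\max\Phi\le C\int\Phi\le C\int\varphi\le C'\min\varphi.
\]
Thus the oscillation of $u$ is bounded.

\medskip
\noindent\emph{Step 2: gradient.}
Suppose that some solutions satisfy $R_n=\|\nabla u_n\|_\infty=|\nabla u_n(x_n)|\to\infty$. The functions $u_n(x_n+\cdot/R_n)$ are uniformly bounded on $\R^d$, as are their gradients and Laplacians. A subsequence converges in $C^1_{\rm loc}$ to a bounded function $\hat u$ with $|\nabla\hat u(0)|=1$ and $0\le\Delta\hat u\le C_0|\nabla\hat u|^2$. Both $\hat u$ and $e^{-C_0\hat u}$ are bounded and subharmonic. The averages of such a function over large balls tend to its supremum. So on most of a large ball, $\hat u$ is close to both $\sup\hat u$ and $\inf\hat u$. Hence $\hat u$ is constant, a contradiction. This bounds $\nabla u$, and therefore $\|u\|_{W^{2,q}}$ and the drift.

\medskip
\noindent\emph{Step 3: existence, uniqueness and \textup{(iii)}.}
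Use the continuity method with the data $sH-(1-s)|p|^2$ and $sV$, $s\in[0,1]$, starting from $u=0$. Openness follows from (L2) and the implicit function theorem. Closedness follows from Steps~1 and~2.

Let $(\Lambda,u)$ and $(\Lambda',u')$ be solutions for $V$ and $V'$, and let $\pi$ be the invariant density of the drift $H_p(\cdot,\nabla u)$. Subtracting the equations and integrating against $\pi$ gives
\[
\Lambda-\Lambda'+\langle V'-V,\pi\rangle=\int\Bigl[H(x,\nabla u)+H_p(x,\nabla u)\cdot\nabla(u'-u)-H(x,\nabla u')\Bigr]\,d\pi.
\]
By strict concavity, the right side is nonnegative, and it vanishes only if $\nabla u=\nabla u'$. Adding the same identity with the roles exchanged proves uniqueness (take $V=V'$) and (iii).

\medskip
\noindent\emph{Step 4: stability.}
If $V_n\wto V$, then $(u_{V_n})$ is relatively compact in $C^1$, and $(\pi_{V_n})$ is relatively compact in $C^0$ by (L1). Every limit point solves the equations for $V$, so uniqueness gives (ii). Finally, $u_V-u_{V'}$ solves a linear equation with bounded drift and source $V-V'$. By (L2), $\|\nabla u_V-\nabla u_{V'}\|_\infty\le C\|V-V'\|_\infty$. Since $H_p$ is locally Lipschitz, (L1) completes the proof of (i).
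\end{proof}

Under the assumptions of Theorem~\ref{thm-poly}, the field $\beta$ in Step~1 satisfies $|\beta|\le B$. Then (L2) gives $|\Lambda|+\|u\|_{W^{2,q}}\le C(1+\|V\|_{L^q})$ directly. Step~3, with the data $sH$ and $sV$, and the compactness argument of Step~4 then apply to $V$ in a ball of $L^q$.

\end{document}
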